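Claude

*Autonomous unpublished manuscript*

*Statistics*

# Confidence bands for a trend using only the mean and variance of monotone curves

**Abstract.** Consider a second order process on $[0,T]$ with nondecreasing paths, mean $\mu$, standard deviation $\sigma$ and correlation $\rho$. Let $L$ be the length of the curve $(\mu,\sigma)$ in the hyperbolic half-plane. We prove that $\sum_j\big(1-\rho(s_{j-1},s_j)\big)\le 2+2L$ along every partition. This yields an explicit simultaneous confidence band for $\mu$ that is asymptotically valid although no correlation is estimated. Without monotonicity no such band exists. When $L\to\infty$ and $d\sigma/d\mu$ stabilizes, we find the smallest valid critical value, with its exact constant. The least favourable processes are random staircases.

**Résumé.** **Bandes de confiance fondées sur la moyenne et la variance de courbes monotones.** La décorrélation totale d'un processus croissant est au plus $2+2L$, où $L$ est la longueur hyperbolique de la courbe moyenne–écart-type. On en déduit une bande de confiance simultanée qui ne demande aucune estimation de corrélation. On détermine aussi la plus petite valeur critique valide lorsque $L\to\infty$ et que la pente de cette courbe se stabilise.

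## 1. Introduction

Growth studies, degradation tests and records of cumulative traffic or cost all produce samples of nondecreasing curves. These samples are often reported through two functions only, a pointwise mean and a pointwise standard deviation. The usual model for the data is

$$Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p, \tag{1}$$

where the $X_i$ are independent copies of a process $X$ on $[0,T]$ and the $\varepsilon_{ij}$ are centred errors. We write $\mu,\sigma,R,\rho$ for the mean, standard deviation, covariance and correlation functions of $X$.

For paths of bounded variation, Degras [5] obtained a central limit theorem in $C([0,T])$ for an estimator $\widehat\mu$ of the trend. He proposed the approximate band $\widehat\mu\pm(2\log(2/\gamma)/n)^{1/2}\,\widehat\sigma$ at level $1-\gamma$, and stressed that it needs the variance but not the covariance. Its threshold comes from a logarithmic tail estimate and does not guarantee the level. Later bands that do guarantee it use information on dependence: the whole covariance or resampled curves [6,7], the variance of a derivative [9,17], or correlations between neighbouring design points [2].

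For bounded monotone curves there are finite-sample bands of constant width [1,11]. Closest to our aim is the anytime-valid band of Clerico, Flynn and Rebeschini [4]. One version of it uses only empirical means and variances, but its width is at least of order $(\log n/n)^{1/2}$. Studentized bands of width $n^{-1/2}$ are classical for indicator curves [10], whose mean determines their correlation. Nutz and Wang [12] minimize the covariance of two ordered variables when both marginal laws are fully known.

In this Note we ask whether the feature stressed in [5] can be kept in a valid band of width $n^{-1/2}$, and at what cost. To our knowledge this has not been studied. Section 2 shows that the mean and variance of a monotone process limit how fast it can decorrelate. Section 3 turns this into a band and determines the best possible critical value. Section 4 lists some consequences and limitations.

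## 2. Correlation of nondecreasing processes

We make two assumptions on the second order process $X$.

- **(M.1)** $X$ is mean-square continuous and $\sigma>0$ on $[0,T]$.
- **(M.2)** The paths of $X$ are almost surely (a.s.) nondecreasing.

They imply (A.1)–(A.2) of [5], since the total variation is $X(T)-X(0)$.

Equip the half-plane $\{(a,b):b>0\}$ with the length element $(da^2+db^2)^{1/2}/b$. Its geodesics are the vertical lines and the half-circles centred on the axis $b=0$. Its distance $d$ satisfies

$$\cosh d\big((a_0,b_0),(a_1,b_1)\big)=\frac{(a_1-a_0)^2+b_0^2+b_1^2}{2b_0b_1}. \tag{2}$$

Let $L(t)$ be the length of the curve $z=(\mu,\sigma)$ over $[0,t]$, and let $L=L(T)$. For smooth functions,

$$L=\int_0^T\frac{\big(\mu'(t)^2+\sigma'(t)^2\big)^{1/2}}{\sigma(t)}\,dt .$$

The length is always finite. Indeed $\mu$, $\mathbb EX_+^2$ and $\mathbb EX_-^2$ are monotone, so $\sigma$ has bounded variation. Finally put $\xi=(X-\mu)/\sigma$ and $m(t)=\mathbb E\big[\xi(t)|\xi(t)|\big]\in[-1,1]$.

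**Theorem 2.1.** *Assume (M.1)–(M.2). For all $s\le t$,*

$$1-\rho(s,t)\le m(t)-m(s)+2\,d\big(z(s),z(t)\big). \tag{3}$$

*Hence, for all $0\le s_0<\dots<s_N\le T$,*

$$\sum_{j=1}^N\big(1-\rho(s_{j-1},s_j)\big)\le 2+2L. \tag{4}$$

*In (4) the additive constant cannot be lowered. If it is kept, the factor of $L$ cannot be lowered either.*

*Remarks.*

(1) Two values of $X$ can have correlation near $-1$ while their means and variances nearly agree; see step (iv) below. The theorem says that such losses of correlation cannot be repeated unless $z$ moves.

(2) If $X(t)=\mathbf 1\{U\le t\}$ with $U$ uniform, on a compact subinterval of $(0,1)$, then $z$ is a geodesic and $\rho=e^{-d}$. The left side of (4) then tends to $L$ along fine partitions.

*Proof of Theorem 2.1.* Write $X_0=X(s)$ and $X_1=X(t)$, with laws $P_i$, means $\mu_i$ and standard deviations $\sigma_i$. Let $\Delta=\mu_1-\mu_0$, $\rho=\rho(s,t)$ and $d=d(z(s),z(t))$. If $\Delta=0$, then $X_0=X_1$ a.s. and (3) is trivial. Assume $\Delta>0$.

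(i) *Mixtures follow geodesics.* For $w\in[0,1]$, the law $P_w=(1-w)P_0+wP_1$ has mean and variance

$$a=\mu_0+w\Delta,\qquad b^2=(1-w)\sigma_0^2+w\sigma_1^2+w(1-w)\Delta^2 .$$

Since $a^2+b^2$ is an affine function of $a$, the point $(a,b)$ runs once along the geodesic from $z(s)$ to $z(t)$. Moreover $(bb')'=-\Delta^2$, so $b^2(a'^2+b'^2)=b^2\Delta^2+(bb')^2$ does not depend on $w$. Its value at $w=0$ is $\sigma_0^2\sigma_1^2\sinh^2d$, by (2). Therefore

$$d=\int_0^1\frac{(a'^2+b'^2)^{1/2}}{b}\,dw=\sigma_0\sigma_1\sinh d\int_0^1\frac{dw}{b^2}. \tag{5}$$

(ii) *A differential inequality.* The function $\psi(y)=y|y|$ satisfies $\psi(y')-\psi(y)\ge\frac12(y'-y)^2$ for $y\le y'$. Let $V_w$ have the standardized law of $P_w$, and set

$$H(w)=\mathbb E\psi(V_w)=(1-w)\,\mathbb E\psi\Big(\frac{X_0-a}{b}\Big)+w\,\mathbb E\psi\Big(\frac{X_1-a}{b}\Big).$$

Then $H(0)=m(s)$ and $H(1)=m(t)$. Second moments are finite, so we may differentiate under the expectations:

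$$H'(w)=\mathbb E\Big[\psi\Big(\frac{X_1-a}{b}\Big)-\psi\Big(\frac{X_0-a}{b}\Big)\Big]-\frac2b\,\mathbb E\big[|V_w|(a'+b'V_w)\big].$$

Using $X_0\le X_1$ in the first term and the Cauchy–Schwarz inequality in the second,

$$H'(w)\ge\frac{\mathbb E(X_1-X_0)^2}{2b^2}-\frac{2(a'^2+b'^2)^{1/2}}{b}.$$

(iii) *Integration.* By (2), $\mathbb E(X_1-X_0)^2=2\sigma_0\sigma_1(\cosh d-\rho)$. With (5) we obtain

$$m(t)-m(s)+2d\ \ge\ (\cosh d-\rho)\,\frac{d}{\sinh d}.$$

The right side is at least $1-\rho$. Indeed both expressions are affine in $\rho$, the case $\rho=1$ is clear, and the case $\rho=-1$ reads $d\coth(d/2)\ge2$. This proves (3), and (4) follows by summation.

(iv) *Sharpness.* Take two disjoint events of probability $\epsilon$, and let $e_1,e_2$ be their indicators divided by $\sqrt\epsilon$. For $0<\eta<1$ put

$$X_0=-\sqrt{1-\eta}\,e_1-\sqrt\eta\,e_2,\quad X_1=\sqrt{1-\eta}\,e_1-\sqrt\eta\,e_2,\quad X_2=\sqrt{1-\eta}\,e_1+\sqrt{\eta+\eta^2}\,e_2 .$$

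Let $X$ pass from $X_0$ to $X_1$, and then to $X_2$, at independent uniform times in $[0,T/2]$ and $[T/2,T]$. By (i), $z$ consists of two geodesic arcs. As $\epsilon\to0$ the means vanish and $2L\to\log(1+\eta^2)$. The sum in (4) over the points $0,T/2,T$ tends to

$$(2-2\eta)+1-\frac{1-\eta-\eta\sqrt{1+\eta}}{\sqrt{1+\eta^2}}=2+\eta^2+O(\eta^3).$$

Letting $\eta\to0$ proves both claims. ∎

## 3. Simultaneous confidence bands

Write $\mathcal G(0,R)$ for a centred Gaussian process with covariance $R$, and put $Z=\mathcal G(0,\rho)$. We consider estimators with the following properties.

- **(E.1)** $n^{1/2}(\widehat\mu-\mu)$ converges weakly to $\mathcal G(0,R)$ in $C([0,T])$.
- **(E.2)** $\widehat\sigma>0$ and $\|\widehat\sigma-\sigma\|_\infty\to0$ in probability.

These are the hypotheses of Section 3 of [5], whose Theorem 2.1 gives conditions for (E.1) in model (1). Let $\widehat z=(\widehat\mu,\widehat\sigma)$. Along partitions $0=s_0<\dots<s_{N_n}=T$ with mesh tending to $0$, set

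$$\widehat L=\sum_j d\big(\widehat z(s_{j-1}),\widehat z(s_j)\big).$$

Let $\varphi$ and $\overline\Phi$ be the standard normal density and tail function. The function

$$\beta(\lambda)=4\lambda\varphi(\lambda)+8\overline\Phi(\lambda)$$

decreases from $4$ to $0$ on $[0,\infty)$. For $\gamma\in(0,1)$, define $c(\gamma,L)$ as the solution $c$ of $\beta(c)=1-(1-\gamma)^{1/(1+L)}$.

**Theorem 3.1.** *Assume (M.1)–(M.2). Whenever $\beta(\lambda)\le1$,*

$$\mathbb P\{\|Z\|_\infty\le\lambda\}\ge\big(1-\beta(\lambda)\big)^{1+L}. \tag{6}$$

*If (E.1)–(E.2) also hold, the band*

$$\widehat\mu(t)\pm c(\gamma,\widehat L)\,\widehat\sigma(t)/\sqrt n\qquad(0\le t\le T) \tag{7}$$

*covers $\mu$ with a probability whose lower limit is at least $1-\gamma$. If in addition $N_n\|\widehat z-z\|_\infty\to0$ in probability, then $\widehat L\to L$ in probability.*

We now ask how far the critical value can be reduced. Let $\mathcal M(\mu,\sigma)$ be the class of processes satisfying (M.1)–(M.2) with the given $\mu$ and $\sigma$. The smallest critical value that is valid throughout this class is

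$$c^*(\gamma;\mu,\sigma)=\inf\big\{\lambda:\ \mathbb P\{\|Z\|_\infty\le\lambda\}\ge1-\gamma\ \text{ for all }X\in\mathcal M(\mu,\sigma)\big\}.$$

For $\kappa\ne0$, let $x>0$ solve $x\coth x=1+\kappa^2$ and put $J(\kappa)=2x/|\kappa|$. Put $J(0)=\sqrt{12}$ and $A(\kappa)=J(\kappa)/\sqrt{1+\kappa^2}$.

**Theorem 3.2.** *Let $(\mu_k,\sigma_k)$ be pairs of $C^1$ functions with $\mu_k'>0$, $\sigma_k>0$ and lengths $L_k\to\infty$. Assume that $\|\sigma_k'/\mu_k'-\kappa\|_\infty\to0$ for some $\kappa\in\mathbb R$. Then $\mathcal M(\mu_k,\sigma_k)$ is nonempty for large $k$. For each $\gamma\in(0,1)$, the values $c_k^*=c^*(\gamma;\mu_k,\sigma_k)$ tend to infinity and*

$$A(\kappa)\,L_k\;c_k^*\,\varphi(c_k^*)\longrightarrow-\log(1-\gamma). \tag{8}$$

*Remarks.*

(1) At level 95%, $c(\gamma,L)$ is about $3.32$, $3.65$ and $4.00$ for $L=1$, $5$ and $20$. The threshold of [5] is $2.72$. By Theorem 3.2, no threshold depending only on $\gamma$ is valid for all monotone processes.

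(2) The case $\kappa=0$ contains constant variances, and $\sigma=\kappa\mu$ is a constant coefficient of variation. For $\kappa\neq0$ we have $A^2=4x\tanh x/(x\coth x-1)$. The inequalities $y<\sinh y\le y(2+\cosh y)/3$ at $y=2x$ give $2<A\le\sqrt{12}$. Since $c(\gamma,L_k)$ satisfies (8) with $4$ in place of $A$,

$$c(\gamma,L_k)-c_k^*=\frac{\log\big(4/A(\kappa)\big)+o(1)}{\sqrt{2\log L_k}}\longrightarrow0 .$$

The logarithm in the numerator is about $0.14$ for $\kappa=0$, and it is always below $\log2$.

(3) Monotonicity cannot be dropped, whatever the smooth pair $(\mu,\sigma)$. Let $X(t)=\mu(t)+\sqrt2\,\sigma(t)\cos(Wt+U)$, with $U$ and $W$ independent and uniform on $[0,2\pi]$ and $[0,k]$. This process satisfies the assumptions of [5]. Its values at the points $j\pi/k$ are uncorrelated, so $\mathbb P\{\|Z\|_\infty\le\lambda\}\le(1-2\overline\Phi(\lambda))^{kT/\pi}$. This tends to $0$ as $k\to\infty$, for every $\lambda$.

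(4) Suppose the data are monotone and noise-free, with positive sample variances. Then (3) applies to their empirical law on the design points, and the proof of (6) uses nothing else. So, for every sample, the Gaussian multiplier bootstrap critical value is at most $c(\gamma,\widehat L)$, with $\widehat L$ computed along those points.

Both proofs use the following lemma.

**Lemma 3.3.** *Let $I_1,\dots,I_N$ cover $[0,T]$, and let $q$ be a function such that $1-\rho(s,t)\le|q(t)-q(s)|$ whenever $s,t$ lie in the same $I_i$. Suppose that $q(I_i)$ lies in an interval of length $\theta_i\le2$. Then, for $Z$ separable and $\lambda>0$,*

$$\mathbb P\{\|Z\|_\infty\le\lambda\}\ge\prod_{i=1}^N\big(1-4\overline\Phi(\lambda)-2\theta_i\lambda\varphi(\lambda)\big)_+ .$$

*Proof.* Royen's inequality [14] states that symmetric convex sets are positively correlated under a centred Gaussian law. Applying it to finite sets of times and passing to the limit reduces the proof to a single set $I$. By symmetry it then suffices to show that $\mathbb P\{\sup_IZ>\lambda\}\le2\overline\Phi(\lambda)+\theta\lambda\varphi(\lambda)$.

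Let $r=\theta/2$. Take a Brownian motion $B$ and standard normal variables $\zeta,\zeta'$, all independent. The process

$$Z_0(y)=\sqrt{1-r}\,\zeta+\big(2B(y)-B(\theta)\big)/\sqrt2,\qquad 0\le y\le\theta,$$

has covariance $1-|y-y'|$. By Slepian's inequality [16], $\sup_IZ$ is stochastically smaller than $\sup Z_0$.

The variable $\theta^{-1/2}\big(2\max_{[0,\theta]}B-B(\theta)\big)$ has the $\chi_3$ law [13], with density $2y^2\varphi(y)$ on $y>0$. Put $D=\sqrt{1-r}\,\zeta+\sqrt r\,\zeta'$. Since $\mathbb E[\zeta'^2\mid D]=1-r+rD^2$,

$$\mathbb P\{\sup Z_0>\lambda\}=2\,\mathbb E\big[\zeta'^2;\ \zeta'>0,\ D>\lambda\big]\le2\,\mathbb E\big[\zeta'^2;\ D>\lambda\big]=2\overline\Phi(\lambda)+2r\lambda\varphi(\lambda).\qquad∎$$

*Proof of Theorem 3.1.* Put $q(t)=m(t)+2L(t)$. By (3), $1-\rho(s,t)\le|q(t)-q(s)|$ for all $s,t$. Since $q$ is continuous, $Z$ has a continuous version.

The range of $q$ has length at most $2(1+L)$. Cover it by $N=\lceil1+L\rceil$ intervals of length $2r$, where $r=(1+L)/N\in(1/2,1]$. Each factor in Lemma 3.3 is then at least $1-r\beta(\lambda)\ge(1-\beta(\lambda))^r$. This gives (6).

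Next fix a partition of $[0,T]$, and replace each of its points by a nearest $s_j$. The triangle inequality and the uniform convergence of $\widehat z$ show that $\widehat L$ is at least the corresponding polygonal length of $z$, up to $o_P(1)$. Hence $\mathbb P\{\widehat L>L-\epsilon\}\to1$ for every $\epsilon>0$. As $c(\gamma,\cdot)$ is continuous and increasing, $\mathbb P\{c(\gamma,\widehat L)>\lambda\}\to1$ for every $\lambda<c(\gamma,L)$.

By (E.1)–(E.2), $n^{1/2}\|(\widehat\mu-\mu)/\widehat\sigma\|_\infty$ converges in law to $\|Z\|_\infty$. The lower limit of the coverage is therefore at least $\mathbb P\{\|Z\|_\infty<\lambda\}$. Let $\lambda\uparrow c(\gamma,L)$ and use (6).

Finally, $d$ is Lipschitz on compact sets. So $\widehat L$ differs by $O_P(N_n\|\widehat z-z\|_\infty)$ from the polygonal length of $z$ along the $s_j$, which tends to $L$. ∎

*Proof of Theorem 3.2.* Replacing $X(t)$ by $-X(T-t)$ if necessary, assume $\kappa\ge0$. We drop the index $k$ and write

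$$J=J(\kappa),\qquad \ell(t)=\int_0^t\mu'/\sigma,\qquad \Lambda=\ell(T).$$

Note that $L/\Lambda\to\sqrt{1+\kappa^2}$. We shall prove that if $\lambda\to\infty$ with $\Lambda\lambda\varphi(\lambda)\to\tau\in(0,\infty)$, then

$$\inf_{X\in\mathcal M(\mu,\sigma)}\mathbb P\{\|Z\|_\infty\le\lambda\}\longrightarrow e^{-J\tau}. \tag{9}$$

Taking $\tau$ on either side of $-\log(1-\gamma)/J$ then gives (8). Below, $0<\epsilon<1/2$ is fixed, and $C,C_1$ denote constants that depend only on $\kappa$.

(i) *A sawtooth.* Let $u=\kappa-J/2$ and $v=\kappa+J/2$. For $\kappa>0$ we have $1+\kappa u=x(\coth x-1)>0$ and $(1+\kappa v)/(1+\kappa u)=e^{2x}$. Hence

$$\nu(dy)=\frac{dy}{J(1+\kappa y)}$$

is a probability measure on $[u,v]$. It satisfies $\int(1+\kappa y)\,d\nu=1$ and $\int y(1+\kappa y)\,d\nu=\kappa$, so it has mean $0$ and variance $1$. The same holds for $\kappa=0$, where $\nu$ is uniform on $[-\sqrt3,\sqrt3]$.

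Let $S$ be the $J$-periodic function with $S(0)=v$ and $S'=-(1+\kappa S)$ on $[0,J)$. It decreases from $v$ to $u$ and then jumps up by $J$. If $U$ is uniform on $[0,J]$, then $S(U)$ has law $\nu$.

(ii) *The least favourable processes.* Let $W$ be uniform on $[1-2\epsilon,1-\epsilon]$ and independent of $U$. Put

$$X(t)=\mu(t)+\sigma(t)\,S\big(U+W\ell(t)\big).$$

This process is mean-square continuous and has the required mean and variance. Its jumps are upward, and between jumps

$$X'/\mu'=(1-W)(1+\kappa S)+(\sigma'/\mu'-\kappa)S\ \ge\ \epsilon(1+\kappa u)-o(1).$$

Thus $X\in\mathcal M(\mu,\sigma)$ for large $k$.

Its correlation is $\rho(s,t)=r(\ell(t)-\ell(s))$, where $r(h)=\mathbb E\,r_0(Wh)$ and $r_0(h)=\mathbb E[S(U)S(U+h)]$. The function $r$ does not depend on $k$. An interval of small length $|h|$ contains a jump with probability $|h|/J$, so $2(1-r_0(h))=J|h|+O(h^2)$. Therefore

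$$r(h)=1-\tfrac12J\big(1-\tfrac32\epsilon\big)|h|+O(h^2).$$

Also $r_0$ is periodic with mean zero, so its primitive is bounded and $r(h)=O(1/|h|)$ at infinity.

We use Theorem A1 of Bickel and Rosenblatt [3] with exponent $1$, in the following form. Let a centred stationary Gaussian process have a square-integrable covariance equal to $1-\omega|h|+o(h)$ near $0$, with $\omega>0$. If $\Lambda,\lambda\to\infty$ with $\Lambda\lambda\varphi(\lambda)\to\tau$, then its absolute value stays below $\lambda$ on $[0,\Lambda]$ with probability tending to $e^{-2\omega\tau}$.

The upper limit in (9) is therefore at most $\exp\big(-J(1-\frac32\epsilon)\tau\big)$.

(iii) *A dual function.* We replace the function $\psi$ of Section 2 by one adapted to $S$, using a quadratic majorant as in classical moment problems [8]. Let $a=J/\int(y-u)(v-y)\,d\nu>0$ and

$$Q(y)=2J(1+\kappa y)+a(y-u)(y-v).$$

Since $Q$ is quadratic, $\mathbb EQ(V)=\int Q\,d\nu=J$ for every $V$ with mean $0$ and variance $1$.

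The function $Q(y)/(1+\kappa y)$ is strictly convex where $1+\kappa y>0$. This is clear for $\kappa=0$. Otherwise it is an affine function plus a positive multiple of $1/(1+\kappa y)$. Let $f$ equal this function on $[u,v]$, and continue $f$ by its tangents outside. Then $f$ is convex and Lipschitz, tends to $+\infty$ at both ends, and satisfies

$$f(u)=f(v)=2J,\qquad\int_u^vf=J\int Q\,d\nu=J^2 .$$

We have $(1+\kappa y)f(y)\le Q(y)$ for all real $y$. Where $1+\kappa y>0$ this follows from convexity. Elsewhere $y<u$, so $f(y)\ge2J$ and $(y-u)(y-v)>0$, which again gives the inequality. Hence, for every standardized $V$,

$$\mathbb E\big[(1+\kappa V)f(V)\big]\le J. \tag{10}$$

Next, $\Psi(y)=\int_0^yf$ satisfies

$$\Psi(y')-\Psi(y)\ge(y'-y)^2\qquad(y\le y'). \tag{11}$$

To see this, note that the length of $\{f\le w\}$ is a concave increasing function of $w\ge\min f$. Its inverse $f^*$ is thus convex. Moreover $\int_y^{y+h}f\ge\int_0^hf^*$, with equality when $[y,y+h]=[u,v]$.

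So $g(h)=\int_0^hf^*-h^2$ has a convex derivative, and $g(0)=g(J)=g'(J)=0$. By Rolle's theorem, $g'(h_0)=0$ for some $h_0\in(0,J)$. By convexity, $g'\le0$ on $[h_0,J]$ and $g'\ge0$ elsewhere. Therefore $g\ge0$, which proves (11).

(iv) *A bound for all processes.* Take $k$ so large that $\Lambda\ge1$ and $|\sigma'/\mu'-\kappa|\le\epsilon$. Let $X\in\mathcal M(\mu,\sigma)$, and let $s<t$ with $\ell(t)-\ell(s)\le\epsilon$. Put

$$\delta=\frac{\mu(t)-\mu(s)}{\sigma(t)},\qquad\kappa'=\frac{\sigma(t)-\sigma(s)}{\mu(t)-\mu(s)},\qquad\alpha=\frac{\sigma(s)}{\sigma(t)}=1-\kappa'\delta .$$

Then $|\kappa'-\kappa|\le\epsilon$. Since $|(\log\sigma)'|\le(\kappa+1)\ell'$, we also have $1/\alpha\le1+C\epsilon$ and $\delta\le(1+C\epsilon)(\ell(t)-\ell(s))$.

By monotonicity,

$$\xi^*:=\frac{X(s)-\mu(t)}{\sigma(t)}=\xi(s)-\delta\big(1+\kappa'\xi(s)\big)\le\xi(t).$$

Furthermore $\mathbb E(\xi(t)-\xi^*)^2=1+\alpha^2+\delta^2-2\alpha\rho(s,t)\ge2\alpha(1-\rho(s,t))$. Apply (11), then Taylor's formula for $\Psi$ at $\xi(s)$, then (10). This gives

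$$2\alpha\big(1-\rho(s,t)\big)\le\mathbb E\Psi(\xi(t))-\mathbb E\Psi(\xi^*)\le\mathbb E\Psi(\xi(t))-\mathbb E\Psi(\xi(s))+\delta(J+C\epsilon)+C\delta^2 .$$

Consequently, for a suitable $C_1$, the continuous function

$$q(t)=\tfrac12(1+C_1\epsilon)\big[\mathbb E\Psi(\xi(t))+(J+C_1\epsilon)\ell(t)\big]$$

satisfies $1-\rho(s,t)\le q(t)-q(s)$ for all such $s,t$. In particular $q$ is nondecreasing. Since $|\Psi(y)|\le C(1+y^2)$,

$$2\big(q(T)-q(0)\big)\le(J+C\epsilon)\Lambda+C .$$

Cut $[0,T]$ into at most $C\Lambda/\epsilon$ intervals, on each of which $\ell+q$ increases by at most $\epsilon$. Apply Lemma 3.3, with $\theta_i$ the increments of $q$. The terms $4\overline\Phi(\lambda)+2\theta_i\lambda\varphi(\lambda)$ tend to $0$ uniformly, and their sum is at most

$$C\Lambda\overline\Phi(\lambda)/\epsilon+\big((J+C\epsilon)\Lambda+C\big)\lambda\varphi(\lambda)\longrightarrow(J+C\epsilon)\tau .$$

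These bounds do not depend on $X$. The lower limit in (9) is therefore at least $e^{-(J+C\epsilon)\tau}$. Letting $\epsilon\to0$ here and in (ii) proves (9). ∎

## 4. Discussion

For monotone curves, a plot of the mean and standard deviation, together with the sample size, is enough to draw an asymptotically valid simultaneous band. The band has width of order $n^{-1/2}$, and the paths need not be bounded by a constant or continuous.

When $\sigma$ is an affine function of $\mu$, the least favourable processes approach step functions as $\epsilon\to0$. For a constant variance the steps have height $\sqrt{12}\,\sigma$, as in the dithered quantizer of signal processing [15]. For a constant coefficient of variation they grow geometrically.

The correlation of $X$ is unchanged when $X$ is multiplied by a positive deterministic function or shifted by one. The bound (6) therefore covers concentration curves that decay no faster than a known exponential rate, and queue workloads drained at a known speed. In these cases $L$ is computed from the transformed curves. It also covers the difference of two independent sample means of nondecreasing curves, because that difference has the same covariance as their sum.

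The coverage guarantee is asymptotic in $n$, and we have not run simulations. The exact value of $c^*$ for a fixed pair $(\mu,\sigma)$ remains open.
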